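\documentclass[12pt,reqno]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\TCT}{\mathrm{TCT}}

\title[Approximability of two-machine scheduling with conflicts]{Approximability of total completion time on two identical machines with conflicts and two processing times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the minimization of total completion time on two identical machines when a conflict graph forbids certain pairs of jobs to run at the same time. Every processing time is one of two fixed positive integers $a<b$, a case known to be strongly NP-hard. With $r=b/a$, we prove that the best approximation ratio attainable in polynomial time is $1+\Theta(\min\{r-1,1/\sqrt r\})$ unless $\mathrm P=\mathrm{NP}$, where the implied constants are absolute. An algorithm based on maximum matchings has ratio $1+\min\{r-1,1/\sqrt r\}$. It is NP-hard to attain $1+(1-o(1))/\sqrt r$ as $r\to\infty$, or $1+(\frac12-o(1))(r-1)$ as $r\to1$. For every pair $a<b$, we rule out a polynomial-time approximation scheme, unless $\mathrm P=\mathrm{NP}$, even when the conflict graph is the complement of a bipartite graph of maximum degree three. In particular, this answers a question of Tellache, Aoudia and Boudhar.
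\end{abstract}
\maketitle

\section{Introduction}

Jobs $J_1,\dots,J_n$ with processing times $p_1,\dots,p_n$ have to be processed without preemption on two identical machines. The jobs are the vertices of a conflict graph $G=(V,E)$, and adjacent jobs must receive disjoint time intervals. Thus two jobs may run together only if they are adjacent in the complement $\overline G$, which is called the agreement graph. We wish to minimize the total completion time $\TCT=\sum C_j$. Throughout the paper, $a<b$ are fixed positive integers, and $\Pi(a,b)$ stands for the problem
\[
P2\mid \mathrm{ConfG}=(V,E),\ p_j\in\{a,b\}\mid \textstyle\sum C_j .
\]
Jobs of length $a$ are \emph{short} and jobs of length $b$ are \emph{long}. We put $r=b/a$ and $\delta=b-a$.

Conflict graphs model competition for resources that cannot be shared~\cite{BBO15}, and most work on a fixed number of machines concerns the makespan. Baker and Coffman~\cite{BC96} introduced the unit-time case. For two machines, Even, Halld\'orsson, Kaplan and Ron~\cite{EHKR09} gave an exact polynomial algorithm for processing times in $\{1,2\}$ and a $4/3$-approximation for $\{1,2,3\}$, and they proved APX-hardness for $\{1,2,3,4\}$. Bendraouche, Boudhar and Oulamara~\cite{BBO15} proved that two values $a<b$ already make the makespan problem strongly NP-hard when $b\ne2a$. Approximation algorithms for two-machine job shops with conflicts appear in~\cite{TA26}.

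With an unlimited number of machines, minimizing the total completion time is the non-preemptive sum multicoloring problem~\cite{BHKSS00}; see~\cite{BHL25} for conflict graphs of bounded treewidth. The work closest to ours is that of Tellache, Aoudia and Boudhar~\cite{TAB25}. They solved the two-machine problem with unit-time jobs by maximum matching, and they proved that $\Pi(a,b)$ is strongly NP-hard. Their reduction from Hamiltonian Path uses a single short job that agrees with all the others, and it gives no constant inapproximability factor. They left open the two-machine problem on complements of bipartite graphs. We know of no earlier inapproximability result for $\Pi(a,b)$.

We determine, up to an absolute constant factor, the smallest relative error that can be guaranteed for $\Pi(a,b)$ in polynomial time. Let
\[
\psi(r)=\min\{r-1,\ 1/\sqrt r\}.
\]
We show that the ratio $1+\psi(r)$ is attainable for every conflict graph, while the ratio $1+\kappa\psi(r)$ is NP-hard to attain for an absolute constant $\kappa>0$. When $r$ is large, $\kappa$ can be taken arbitrarily close to $1$, so the leading constant of the algorithm is optimal unless $\mathrm P=\mathrm{NP}$. When $r$ is close to $1$, $\kappa$ can be taken arbitrarily close to $1/2$, and a factor of two remains open. All our reductions produce bipartite agreement graphs, which settles the case left open in~\cite{TAB25}. A constant gap, depending on $r$, persists when the agreement graph also has maximum degree three. These results include $b=2a$, where the makespan can be minimized in polynomial time.

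Section~\ref{sec:complexity} contains the three reductions. Section~\ref{sec:lb} derives lower bounds on the total completion time. Section~\ref{sec:alg} uses them to analyze the algorithm and collects the results in Corollary~\ref{cor:main}. Section~\ref{sec:conclusion} lists open questions.

\section{Computational complexity}\label{sec:complexity}

We start with three observations on feasible schedules. A job $J_j$ occupies the interval $[C_j-p_j,C_j)$. Join two jobs if their intervals intersect, and call the connected components of the resulting subgraph of $\overline G$ the \emph{blocks} of the schedule. Different blocks occupy disjoint time intervals.

\begin{lemma}\label{lem:paths}
If every long job with a short neighbor in $\overline G$ has degree at most two in $\overline G$, then every block is a path whose jobs alternate between the machines.
\end{lemma}

\begin{proof}
Overlapping jobs use different machines. A block is therefore a connected bipartite interval graph, and hence a tree. If a job overlaps three others, then the middle one of the three lies strictly inside it. The job is then long, has a short neighbor, and has degree at least three.
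\end{proof}

Call a path $u_1v_1\cdots u_tv_t$ of $\overline G$ \emph{balanced} if the numbers $\Delta_i=\sum_{j\le i}(p_{v_j}-p_{u_j})$ satisfy $0\le\Delta_i\le p_{u_{i+1}}$ for $i<t$, and $\Delta_t=0$. Such a path can be processed with no idle time. Indeed, run $u_1,\dots,u_t$ on one machine and $v_1,\dots,v_t$ on the other. Then $C_{u_i}\le C_{v_i}\le C_{u_{i+1}}$, so $u_i$ can overlap only $v_{i-1}$ and $v_i$, and the machines finish together. Staggering jobs along a path in this way is the idea behind the reduction in~\cite{TAB25}. An edge between two long jobs is a balanced path.

Finally, rank the jobs by completion time, breaking ties arbitrarily. Let $C_{[k]}$ be the $k$th completion time, and let $s(k)$ be the number of short jobs of rank at most $k$. The work done by time $C_{[k]}$ consists of the first $k$ jobs, together with part or all of at most one more job. Hence
\begin{equation}\label{eq:lower}
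2C_{[k]}\ge bk-\delta s(k).
\end{equation}
If no machine is idle before the end of the schedule, then also
\begin{equation}\label{eq:upper}
2C_{[k]}\le bk-\delta s(k)+b.
\end{equation}

In each reduction below we may assume that the source instance is as large as needed, by taking disjoint copies.

\subsection{Arbitrary pairs of processing times}

\begin{theorem}\label{th:cubic}
There is an absolute constant $\kappa_0>0$ such that, for all fixed positive integers $a<b$, it is NP-hard to approximate $\Pi(a,b)$ within $1+\kappa_0(r-1)/r^3$, even if $\overline G$ is bipartite and has maximum degree three.
\end{theorem}

\begin{proof}
Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. Feige~\cite{F98} proved that, for some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least an $\varepsilon_0$ fraction of the clauses. Let such a formula with $q$ clauses be given. As in the reduction of Even, Itai and Shamir~\cite{EIS76}, variables and clauses will compete for disjoint paths. Pendant paths of different lengths will make the objective enforce the intended pairing of the endpoints.

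\smallskip\noindent\emph{Construction.}
The \emph{core} of $\overline G$ is built from vertices called \emph{terminals} and from disjoint edges $\lambda=\lambda^-\lambda^+$ called \emph{links}.
\begin{itemize}
\item A variable $x$ has terminals $x_i$ and links $\lambda_{x,i}$ for $i\in\mathbb Z_{10}$. Of the terminals $x_i,x_{i+1}$, the one with even index is joined to $\lambda_{x,i}^-$, and the other to $\lambda_{x,i}^+$. The five occurrences of $x$ are assigned five distinct links of $x$. Positive occurrences get even indices and negative occurrences get odd indices.
\item A clause $c$ has terminals $c_0,c_1$ and two further links $\mu,\nu$. They are joined to the links $\lambda_1,\lambda_2,\lambda_3$ of its three literals as in Figure~\ref{fig:clause}, that is, by the edges
\[
c_0\lambda_1^-,\quad \lambda_1^+c_1,\quad c_0\mu^-,\quad \nu^+c_1,\qquad
\mu^+\lambda_i^-,\quad \lambda_i^+\nu^-\quad(i=2,3).
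\]
\end{itemize}
There are $N=8q$ terminals and $N$ links, so the core has $3N$ vertices.

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=0.85,every node/.style={draw,circle,inner sep=0pt,minimum size=7mm,font=\small}]
\node[rectangle] (s) at (0,1.2) {$c_0$};
\node[rectangle] (t) at (11.2,1.2) {$c_1$};
\node (a1) at (4.8,2) {$\lambda_1^-$};
\node (b1) at (6.4,2) {$\lambda_1^+$};
\node (a2) at (4.8,0.6) {$\lambda_2^-$};
\node (b2) at (6.4,0.6) {$\lambda_2^+$};
\node (a3) at (4.8,-0.6) {$\lambda_3^-$};
\node (b3) at (6.4,-0.6) {$\lambda_3^+$};
\node (m1) at (1.6,0) {$\mu^-$};
\node (m2) at (3.2,0) {$\mu^+$};
\node (n1) at (8,0) {$\nu^-$};
\node (n2) at (9.6,0) {$\nu^+$};
\draw (s)--(a1)--(b1)--(t);
\draw (s)--(m1)--(m2)--(a2)--(b2)--(n1)--(n2)--(t);
\draw (m2)--(a3)--(b3)--(n1);
\end{tikzpicture}
\caption{The part of the core that represents a clause $c$.}\label{fig:clause}
\end{figure}

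Color the variables greedily with $1,\dots,6$ so that the second and third variables of each clause have different colors. Give the terminals of a variable its color, and give all clause terminals color $7$. Let $L=\lceil 5\cdot84\cdot120^2/\varepsilon_0^2\rceil$. To each terminal $\tau$ of color $i$, attach a pendant path with $\ell(\tau)=iL$ new vertices, called its \emph{stem}. The last vertex of each stem is short, and all other jobs are long.

Let $n\le10LN$ be the number of jobs defined so far, and let $P$ be their total processing time. Put $g=\min\{a,\delta\}$, and add $K=\lceil8LN\delta/g\rceil$ long jobs that are isolated in $\overline G$. (Auxiliary jobs are a familiar means of transferring gaps to minsum criteria; compare~\cite{HSW01}.) The graph $\overline G$ has maximum degree three, and Lemma~\ref{lem:paths} applies. It is bipartite, since the even-indexed terminals and the plus ends of the links form one side of the core.

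\smallskip\noindent\emph{The objective.}
We may remove all periods in which both machines are idle. A block of $w$ jobs lasts at most $wb$, so exchanging it with an isolated job that immediately precedes it does not increase $\TCT$. We may therefore put the isolated jobs last. They contribute $KC_{[n]}+bK(K+1)/2$.

Let $R$ be the sum of the ranks of the short jobs, so that $\sum_{k\le n}s(k)=N(n+1)-R$. Summing over ordered pairs of terminals, define
\[
Q=\sum_{\tau,\tau'}\min\{\ell(\tau),\ell(\tau')\},
\]
and put
\[
Z=\frac{bn(n+1)}4-\frac{\delta N(n+1)}2+\frac{\delta Q}4+\frac{KP}2+\frac{bK(K+1)}2 .
\]
By~\eqref{eq:lower},
\begin{equation}\label{eq:obj}
\TCT\ \ge\ Z+\frac\delta2\Bigl(R-\frac Q2\Bigr)+K\Bigl(C_{[n]}-\frac P2\Bigr).
\end{equation}
If the first $n$ jobs are processed with no idle time, then~\eqref{eq:upper} gives $\TCT\le Z+\frac\delta2(R-Q/2)+bn/2$.

\smallskip\noindent\emph{Satisfiable formulas.}
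Fix a satisfying assignment. Connect the terminals of a true variable in pairs through its odd links, and those of a false variable through its even links. The link of a true literal stays free. We can thus connect $c_0$ to $c_1$ through such a link for each clause $c$, using $\mu$ and $\nu$ if necessary.

Extend these $N/2$ disjoint paths along the stems. Each extended path has an even number of vertices, two short ends and a long interior, so it is balanced. Process the paths in order of their stem lengths $\ell_1\le\dots\le\ell_{N/2}$, and then process the unused links. No idle time arises. The short jobs of the $i$th path have rank at most $3N+2\sum_{j\le i}\ell_j$. Since $Q=8\sum_i\sum_{j\le i}\ell_j-4\sum_i\ell_i$, we obtain $R\le Q/2+3N^2+n$. The optimum is therefore at most
\[
T=Z+\frac\delta2(3N^2+n)+\frac{bn}2 .
\]

\smallskip\noindent\emph{Formulas that are far from satisfiable.}
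Conversely, suppose that every assignment falsifies at least $\varepsilon_0q$ clauses, and take an optimal schedule with the isolated jobs last. Short jobs are leaves of $\overline G$, so a block contains at most two of them. A block with two short jobs is a \emph{chain}. It contains two entire stems, and we say that it \emph{serves} their terminals. Let $u$ be the number of blocks with exactly one short job, and let $z$ be the number of chains that serve terminals of different colors. We claim that
\begin{equation}\label{eq:defects}
u+z\ge\varepsilon_0N/120 .
\end{equation}

Call a chain \emph{good} if it serves two terminals of the same color and contains no third terminal. If a chain contains a third terminal, then the short job of that terminal is in a block confined to its stem, which is counted by $u$. Hence all but at most $3u+2z$ terminals are served by good chains.

Delete the terminals from the core. Each remaining component is a single link, or consists of the links $\mu,\nu,\lambda_2,\lambda_3$ of one clause. By the choice of colors, a good chain has one of two forms:
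\begin{itemize}
\item it serves some $x_i,x_{i+1}$ and contains both ends of $\lambda_{x,i}$;
\item it serves some $c_0,c_1$ and meets the link of a literal of $c$.
\end{itemize}
If good chains serve all ten terminals of $x$, then they pair them along a perfect matching of the cycle $x_0x_1\cdots x_9$. Set $x$ true if this matching corresponds to the odd links, and false if it corresponds to the even links. Set the other variables arbitrarily. Since chains are disjoint, a clause is satisfied whenever good chains serve its terminals and those of its three variables. Each terminal is relevant to at most five clauses. Thus $5(3u+2z)\ge\varepsilon_0q$, which proves~\eqref{eq:defects}.

Next we bound the cost of these defects. In a block with exactly one short job, the machine loads are congruent to $a$ and to $0$ modulo $b$, so they differ by at least $g$. Therefore
\begin{equation}\label{eq:idle}
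K(C_{[n]}-P/2)\ge Kgu/2\ge4\delta LNu .
\end{equation}
List the chains in time order. Let the $i$th chain have stem lengths $\ell_{i1},\ell_{i2}$, and put $h_i=\ell_{i1}+\ell_{i2}$. Both of its short jobs have rank at least $\sum_{j<i}h_j$, so $R\ge\sum_{i,j}\min\{h_i,h_j\}-n$. Averaging over the two ways of matching the stems of chain $i$ with those of chain $j$ gives
\[
\min\{h_i,h_j\}\ge\frac12\sum_{k,k'\in\{1,2\}}\min\{\ell_{ik},\ell_{jk'}\}.
\]
If both chains serve the same pair of distinct colors, the left side exceeds the right side by $|\ell_{i1}-\ell_{i2}|/2\ge L/2$. There are $21$ pairs of distinct colors. By the Cauchy--Schwarz inequality, this excess occurs for at least $z^2/21$ ordered pairs $(i,j)$, where $i=j$ is allowed. The terms of $Q$ that involve one of the $u$ unserved terminals sum to at most $14LNu$. It follows that
\begin{equation}\label{eq:ranks}
R\ge Q/2-7LNu+Lz^2/42-n .
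\end{equation}
Since $u\le N$, inequality~\eqref{eq:defects} and the choice of $L$ give
\[
L(Nu+z^2/42)\ge L(u+z)^2/84\ge5N^2 .
\]
Substituting~\eqref{eq:idle} and~\eqref{eq:ranks} into~\eqref{eq:obj}, we find that, for large $N$,
\[
\TCT\ge Z+\frac\delta2(5N^2-n)\ge T+\frac{\delta N^2}2 .
\]

Finally, $\delta/g\le r$, so $K=O(rN)$ and $0<T=O(br^2N^2)$, with absolute implied constants. The relative gap is therefore $\Omega(\delta/(br^2))=\Omega((r-1)/r^3)$. The construction takes polynomial time, and the theorem follows.
\end{proof}

\subsection{Widely different processing times}

The next two reductions start from Label Cover. An instance consists of a bipartite graph $(X,Y,F)$, two label sets $\Sigma,\Sigma'$, and a map $\pi_e\colon\Sigma\to\Sigma'$ for each edge $e\in F$. A labeling gives each $x\in X$ a label in $\Sigma$ and each $y\in Y$ a label in $\Sigma'$. It satisfies $e=xy$ if $\pi_e$ sends the label of $x$ to the label of $y$. The instance is \emph{$\eta$-unsatisfiable} if no labeling satisfies more than $\eta|F|$ edges. We use the following standard result, obtained by applying Raz's parallel repetition theorem to the formulas above.

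\begin{lemma}[\cite{F98,R98}]\label{lem:LC}
For every $\eta>0$ there are finite sets $\Sigma,\Sigma'$ and positive integers $d_X,d_Y$ for which it is NP-hard to distinguish satisfiable Label Cover instances from $\eta$-unsatisfiable ones, even if all vertices of $X$ have degree $d_X$ and all vertices of $Y$ have degree $d_Y$.
\end{lemma}

\begin{theorem}\label{th:large}
For every $\varepsilon\in(0,1)$ there is $r_0$ such that, for all fixed $a,b$ with $r\ge r_0$, it is NP-hard to approximate $\Pi(a,b)$ within $1+(1-\varepsilon)/\sqrt r$, even if every edge of $\overline G$ joins a short job to a long job.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:LC} with $\eta=\varepsilon/10$, and put $q=|X|$. We first pass to a set system, using Feige's partition systems~\cite{F98}. Number the edges at each $y\in Y$ from $1$ to $d_Y$, and let $\iota(e)$ be the number of $e$. On the ground set $U=Y\times\{1,\dots,d_Y\}^{\Sigma'}$, define
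\[
S_{x,\sigma}=\bigcup_{e=xy\in F}\{(y,\varphi):\varphi(\pi_e(\sigma))=\iota(e)\}\qquad(x\in X,\ \sigma\in\Sigma).
\]
Each set has size $k=d_Xd_Y^{|\Sigma'|-1}$, and $|U|=kq$. A labeling that satisfies all edges selects $q$ sets that partition $U$.

Two sets with the same $x$ always intersect. So do $S_{x,\sigma}$ and $S_{x',\sigma'}$ if $\sigma$ and $\sigma'$ have different projections at a common neighbor of $x$ and $x'$. Thus $j$ pairwise disjoint sets yield a labeling that satisfies at least $jd_X$ edges. In an $\eta$-unsatisfiable instance, at most $\eta q$ sets are pairwise disjoint.

\smallskip\noindent\emph{Construction.}
Assume that $\sqrt r\ge\max\{2k|\Sigma|,\,4k/\eta^2\}$, and measure time in units of $a$. Put
\[
d=\lfloor r/k\rfloor,\qquad N=kdq,\qquad H=\lceil N/\sqrt r\,\rceil .
\]
Then $kd>r-k\ge r/2$ and $|\Sigma|q\le H\le2N/\sqrt r$. Create $d$ short jobs for each element of $U$. For each pair $(x,\sigma)$, create a long job that agrees exactly with the $kd$ short jobs of the elements of $S_{x,\sigma}$. Add isolated long jobs until there are $H$ long jobs in all.

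Jobs of equal length are in conflict. Define the \emph{delay} of a job as the amount of time before its start during which no job of its own length runs. Then $\TCT$ is the sum of all delays plus
\[
Z=\frac{N(N+1)}2+\frac{rH(H+1)}2 .
\]

\smallskip\noindent\emph{Satisfiable instances.}
Run the long jobs consecutively on one machine, beginning with the $q$ sets of a partition of $U$. Run the short jobs of each of these sets alongside it, as early as possible. The $i$th short job ends by time $ir/(kd)$, so $\TCT\le Zr/(r-k)$.

\smallskip\noindent\emph{Unsatisfiable instances.}
Conversely, let the instance be $\eta$-unsatisfiable, with $q\ge1/\eta$. We show that the total delay of any schedule is at least $(1-8\eta)NH$. Put $N'=\lfloor(1-\eta)N\rfloor$, and let $t$ be the completion time of the $N'$th short job. Then $w=t-N'$ is the amount of time before $t$ in which no short job runs. At least $\eta N$ short jobs have delay at least $w$, so we may assume that $w<H/\eta$.

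Call a long job \emph{full} if it overlaps short jobs for a total time of more than $kd-d/2$. For each element of its set, a full job overlaps the $d$ jobs of that element for more than $d/2$ time units. Long jobs never run together, so the sets of the full jobs are pairwise disjoint. Hence at most $\eta q$ jobs are full.

Every other long job runs alone for at least $d/2$ time units. The number of these jobs that end by time $t$ is at most
\[
\frac{2w}d\le\frac{4kq}{\eta\sqrt r}\le\eta q .
\]
At most one long job is in progress at time $t$. Altogether, at most $3\eta q$ long jobs start before $t$, and they overlap short jobs for at most $3\eta q\cdot kd=3\eta N$ time units. Each of the remaining long jobs thus has delay at least $N'-3\eta N\ge(1-5\eta)N$. There are at least $(1-3\eta)H$ of them, which proves the bound on the total delay.

Since $NH/Z\to1/\sqrt r$ as $q\to\infty$, the ratio between the two cases is eventually at least
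\[
\Bigl(1-\frac kr\Bigr)\Bigl(1+\frac{1-9\eta}{\sqrt r}\Bigr)
\ge1+\frac{1-9\eta}{\sqrt r}-\frac{2k}r>1+\frac{1-\varepsilon}{\sqrt r}.\qedhere
\]
\end{proof}

\subsection{Nearly equal processing times}

For $r$ close to $1$, Theorem~\ref{th:cubic} gives a gap of order $r-1$, but its constant is very small. We now raise this constant to nearly $1/2$. In the construction, any good schedule must contain an almost perfect matching, and this matching encodes a labeling. Time is saved only when a block connects two stems of comparable lengths. By using stems of many different lengths, we make this saving negligible at unsatisfied edges.

\begin{theorem}\label{th:small}
For every $\varepsilon\in(0,\frac12)$ there is $r_1>1$ such that, for all fixed $a,b$ with $1<r\le r_1$, it is NP-hard to approximate $\Pi(a,b)$ within $1+(\frac12-\varepsilon)(r-1)$, even if $\overline G$ is bipartite.
\end{theorem}

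\begin{proof}
Apply Lemma~\ref{lem:LC} with $\eta=\varepsilon/6$. Put $\Lambda=|\Sigma|$, $h=\lceil14\Lambda/\eta\rceil$, $K=2h$ and $W=K^h$. A \emph{wire} is a pair of integers $w=(i,j)$ with $1\le i\le h$ and $0\le j<W/K^i$. It has a weight and two positions:
\[
\omega(w)=K^i,\qquad \alpha(w)=(4j+1)K^i,\qquad \beta(w)=(4j+3)K^i .
\]
The total weight of the wires is $hW$, and all positions lie in $(0,4W)$. Since $K$ is even, both $\alpha$ and $\beta$ are injective.

\smallskip\noindent\emph{Construction.}
The vertices on the two sides of $\overline G$ are called \emph{entries} and \emph{exits}, and are marked by $-$ and $+$, respectively.
\begin{itemize}
\item Each $v\in X\cup Y$ has a \emph{selector}. It consists of two vertices $v^-,v^+$ and internally disjoint paths between them, called \emph{lanes}, one for each possible label of $v$. A lane has the form
\[
v^-,\ z^+,\ g_1^-,\ g_1^+,\ \dots,\ g_t^-,\ g_t^+,\ z^-,\ v^+ .
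\]
Its edges $g_i=g_i^-g_i^+$ are its \emph{ports}.
\item The ports are grouped into \emph{sections} of consecutive ports. For each $e=xy\in F$ and $\sigma\in\Sigma$, lane $\sigma$ of $x$ has a section with one port $g(e,\sigma,w)$ for each wire $w$, in increasing order of $\alpha(w)$. Lane $\pi_e(\sigma)$ of $y$ has a section with one port $\bar g(e,\sigma,w)$ for each wire $w$, in increasing order of $\beta(w)$. The sections of a lane are arranged in any order. We add all \emph{middle edges} $g(e,\sigma,w)^+\bar g(e,\sigma,w)^-$.
\item Each pair $(e,w)$ has a \emph{source stem} and a \emph{sink stem}, both paths with $2L\omega(w)+2$ vertices, where $L$ is chosen below. The \emph{root} of the source stem is its exit end, and it is joined to $g(e,\sigma,w)^-$ for all $\sigma$. The root of the sink stem is its entry end, and it is joined to $\bar g(e,\sigma,w)^+$ for all $\sigma$.
\item The entries of the source stems and the exits of the sink stems are short, except for the neighbors of the roots. All other jobs are long.
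\end{itemize}
Lemma~\ref{lem:paths} applies. A perfect matching of a selector is determined by the lane in which $v^-$ is matched, called the \emph{active} lane, and any lane can be active. The matching contains all ports of the active lane and no other port.

Selectors and stems are called \emph{pieces}. Each piece has as many entries as exits. The pieces form four layers: source stems, selectors of $X$, selectors of $Y$, and sink stems. Every edge between two pieces joins an exit of one layer to an entry of the next.

Each stem of $(e,w)$ has $L\omega(w)$ short jobs, so there are $N=2|F|LhW$ short jobs. The total number of jobs is $n=2N+n_0$, where $n_0/|F|$ is bounded by a constant independent of $L$. Fix $L$ so that $n_0\le\eta N$, and let $D$ bound the number of vertices in a piece. Both $L$ and $D$ depend only on $\eta$. We take $r$ so close to $1$ that
\begin{equation}\label{eq:close}
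r-1\le\eta,\qquad (r-1)LW\le1,\qquad 63D^2\sqrt{r-1}\le\eta .
\end{equation}
In the rest of the proof, implied constants may depend on $\eta$, $a$ and $b$.

\smallskip\noindent\emph{Satisfiable instances.}
Activate the lanes of a labeling that satisfies all edges. For each $e=xy$ and each wire $w$, take the path formed by the source stem, the ports $g(e,\sigma,w)$ and $\bar g(e,\sigma,w)$, and the sink stem, where $\sigma$ is the label of $x$. Along this path, $\Delta_i$ rises to $\delta L\omega(w)\le a$ and then returns to zero, so the path is balanced. These paths are disjoint. Their ports lie on active lanes, so the remaining edges of the perfect matchings of the selectors cover all other jobs.

Process these paths and edges one after another, with no idle time. Each has at most $4D$ jobs, and at least as many long jobs as short ones. The total excess of long jobs is $n_0\le\eta n$. Hence $s(k)\ge(k-\eta n-4D)/2$, and~\eqref{eq:upper} gives
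\begin{equation}\label{eq:yes}
\TCT\le\Bigl(b-\frac\delta2+\eta\delta\Bigr)\frac{n^2}4+O(n).
\end{equation}

\smallskip\noindent\emph{Unsatisfiable instances.}
Conversely, suppose that the instance is $\eta$-unsatisfiable. We show that every schedule satisfies
\begin{equation}\label{eq:no}
\TCT\ge(b-4\eta\delta)\frac{n^2}4-O(n).
\end{equation}
We may assume that $\TCT\le bn^2/4$. Let $u$ be the number of blocks with an odd number of jobs. If the first $k$ jobs include $j$ complete odd blocks, then $C_{[k]}\ge a(k+j)/2$. Summing over $k$ gives $\TCT\ge a(n^2+u^2)/4$, and so $u\le n\sqrt{r-1}$.

Take alternate edges in each block to obtain a matching $M$ with exactly $u$ unmatched vertices. For $i=1,2,3$, the first $i$ layers contain equally many entries and exits, and their entries have no neighbors outside these layers. Hence at most $u$ edges of $M$ join layers $i$ and $i+1$. Call a piece \emph{intact} if $M$ contains a perfect matching of it. A piece that is not intact contains an unmatched vertex or an end of one of the at most $3u$ edges just counted. There are at most $7u$ such pieces.

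Consider a maximal subpath of a block whose vertices all lie in intact pieces. It is perfectly matched by $M$, and none of its edges between pieces belongs to $M$. Traverse it from its entry end. Edges of $M$ then lead from entries to exits, and the other edges lead from exits to entries. Each change of piece thus moves to the next layer. In particular, the subpath has at most $4D$ vertices.

Call a block \emph{regular} if all its vertices lie in intact pieces. By the previous two paragraphs and~\eqref{eq:close}, the other blocks contain at most
\begin{equation}\label{eq:irregular}
7uD(1+8D)\le63D^2u\le\eta n
\end{equation}
jobs in total.

For a regular block $B$, let $\gamma(B)$ be the minimum of its number of short entries and its number of short exits. One machine runs its $|B|/2$ entries and the other runs its $|B|/2$ exits. So $B$ lasts at least $b|B|/2-\delta\gamma(B)$. We claim that
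\begin{equation}\label{eq:gain}
\sum_{B\text{ regular}}\gamma(B)\le\eta N .
\end{equation}

A regular block with $\gamma(B)>0$ meets all four layers. It contains the root of one source stem, one middle edge, and the root of one sink stem. Let $w,w',w''$ be their respective wires. Then $\gamma(B)\le L\min\{\omega(w),\omega(w'')\}\le LW$. Assign each such block to the first applicable case below.

\begin{enumerate}
\item[(i)] \emph{The block uses a lane edge that has exactly one end in some section.} There are $2\Lambda|F|$ sections, each with two such edges. These blocks contribute at most $4\Lambda|F|LW$ to~\eqref{eq:gain}.

Every remaining block meets the selectors only in the two sections of a single pair $(e,\sigma)$, and both its stems belong to $e$.

\item[(ii)] \emph{One of the three wires has weight greater than $\min\{\omega(w),\omega(w'')\}$.} Weights are powers of $K$, so
\[
\gamma(B)\le L\bigl(\omega(w)+\omega(w')+\omega(w'')\bigr)/K .
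\]
Each root and each middle edge lies in at most one block. The total contribution is at most $(\Lambda+2)|F|LhW/K\le2\Lambda|F|LW$.

In all remaining blocks, $\omega(w)=\omega(w'')\ge\omega(w')$.

\item[(iii)] \emph{The three wires are not all equal.} We show that
\begin{equation}\label{eq:travel}
|\alpha(w)-\alpha(w')|+|\beta(w')-\beta(w'')|\ge\omega(w).
\end{equation}
If $\omega(w')=\omega(w)$, then one of the two terms is at least $4\omega(w)$. Otherwise $\beta(w')-\alpha(w')=2\omega(w')\le\omega(w)$, whereas $|\beta(w'')-\alpha(w)|\ge2\omega(w)$. The triangle inequality then gives~\eqref{eq:travel}.

Give each edge between consecutive ports of a section a length equal to the difference of their positions. Each section has total length less than $4W$. By~\eqref{eq:travel}, the edges used by $B$ have total length at least $\omega(w)\ge\gamma(B)/L$. Blocks are disjoint, so this case contributes at most $8\Lambda|F|LW$.

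\item[(iv)] \emph{The three wires are equal.} The block then traverses the ports $g(e,\sigma,w)$ and $\bar g(e,\sigma,w)$ from entry to exit. Both ports belong to $M$, so both lanes are active. Label each vertex whose selector is intact by its active lane, and label the other vertices arbitrarily. This labeling satisfies $e$. Hence at most $\eta|F|$ edges $e$ occur in this case. Each source root lies in only one block, so the contribution is at most $\eta|F|LhW$.
\end{enumerate}
The four contributions sum to at most $(14\Lambda/h+\eta)|F|LhW\le\eta N$, which proves~\eqref{eq:gain}.

The first $k$ jobs form complete blocks and at most one incomplete block. Discard the incomplete block if it is regular; this removes at most $4D$ jobs. Any $j$ jobs of a nonregular block need at least $aj/2$ time units. By~\eqref{eq:irregular}, \eqref{eq:gain} and $N\le n/2$,
\[
C_{[k]}\ge\frac{b(k-4D)}2-\delta\eta N-\frac{\delta\eta n}2\ge\frac{bk}2-\eta\delta n-2bD .
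\]
Summing over $k$ proves~\eqref{eq:no}.

As $n\to\infty$, the ratio of~\eqref{eq:no} to~\eqref{eq:yes} tends to
\[
\frac{b-4\eta\delta}{b-\delta/2+\eta\delta}\ge1+\Bigl(\frac12-5\eta\Bigr)\frac{r-1}r>1+\Bigl(\frac12-6\eta\Bigr)(r-1),
\]
where the last step uses $1/r\ge1-\eta$. Since $6\eta=\varepsilon$, the proof is complete.
\end{proof}

\section{Lower bounds}\label{sec:lb}

From now on, the conflict graph is arbitrary. Let $n_a$ and $n_b$ be the numbers of short and long jobs. Let $\nu$, $\nu_a$ and $\nu_b$ be the maximum sizes of matchings in $\overline G$, in its subgraph induced by the short jobs, and in its subgraph induced by the long jobs. Define
\[
f(n,x)=\frac{(n-x)^2+x^2+n}2 .
\]
This function is nonincreasing in $x$ on $[0,n/2]$. For integer $x$, it is the total completion time of $x$ pairs of unit-time jobs followed by $n-2x$ single unit-time jobs. In particular, $f(n,\nu)$ is the unit-time optimum found in~\cite{TAB25}.

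The following lemma also accounts for the interference between short and long jobs, which is needed to match the constant in Theorem~\ref{th:large}. Its proof uses mean busy times, a standard tool in scheduling; see, for example,~\cite{GQSSW02}.

\begin{lemma}\label{lem:lb}
For every feasible schedule of an instance of $\Pi(a,b)$, there are real numbers $x\in[0,\nu_a]$ and $y\in[0,\nu_b]$ such that
\begin{equation}\label{eq:lb}
\TCT\ge af(n_a,x)+bf(n_b,y)+a(n_a-x)y .
\end{equation}
Moreover, $\TCT\ge af(n,\nu)$.
\end{lemma}

\begin{proof}
For $i=1,2$, let $A_i$ be the set of times at which at least $i$ short jobs run, and define $B_i$ in the same way for long jobs. Write $|\cdot|$ for total length, and put $x=|A_2|/a$ and $y=|B_2|/b$. Then $|A_1|=a(n_a-x)$ and $|B_1|=b(n_b-y)$.

Choose $\theta$ uniformly in $[0,a)$. The interval of each short job contains exactly one point of $\theta+a\mathbb Z$. The points that fall in $A_2$ therefore define a matching of short jobs, whose expected size is $x$. Thus $x\le\nu_a$. Likewise, $y\le\nu_b$.

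The mean of $t$ over the interval of $J_j$ is $C_j-p_j/2$. Hence
\[
\TCT=\frac{an_a+bn_b}2+\frac1a\sum_{i=1}^2\int_{A_i}t\,dt+\frac1b\sum_{i=1}^2\int_{B_i}t\,dt .
\]
For $S=A_2$ and $S=B_1$, we use $\int_St\,dt\ge|S|^2/2$. The sets $A_1$ and $B_2$ are disjoint, because there are only two machines. So $t\ge|A_1\cap[0,t)|+|B_2\cap[0,t)|$ for all $t\ge0$. Let $I$ be the area of $\{(t,t')\in A_1\times B_2:t'<t\}$. Integrating, and using $a<b$, we get
\begin{align*}
\frac1a\int_{A_1}t\,dt+\frac1b\int_{B_2}t\,dt
&\ge\frac{|A_1|^2}{2a}+\frac{|B_2|^2}{2b}+\frac Ia+\frac{|A_1||B_2|-I}b\\
&\ge\frac{a(n_a-x)^2}2+\frac{by^2}2+a(n_a-x)y .
\end{align*}
Adding the terms gives~\eqref{eq:lb}.

For the last assertion, shorten every job to length $a$ without changing its start time. The schedule stays feasible and its cost does not increase. Now apply~\eqref{eq:lb} with no long jobs, and use the monotonicity of $f$.
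\end{proof}

\section{Approximation algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} applies the unit-time rule of~\cite{TAB25} in two ways: to each length separately, and to all jobs at once.

\begin{algorithm}[H]
\caption{Matching algorithm for $\Pi(a,b)$}\label{alg:main}
\begin{algorithmic}[1]
\State Compute maximum matchings in $\overline G$ among the short jobs, among the long jobs, and among all jobs.
\State Build $S_1$ from the first two matchings. Process the short pairs, the unmatched short jobs, the long pairs, and the unmatched long jobs, in this order and one pair or single job at a time.
\State Build $S_2$ from the third matching. Give consecutive slots of length $b$ first to its pairs and then to the unmatched jobs.
\State Return the one of $S_1,S_2$ with the smaller total completion time.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
For every conflict graph, Algorithm~\ref{alg:main} approximates $\Pi(a,b)$ within $1+\psi(r)$ in polynomial time.
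\end{theorem}

\begin{proof}
Both schedules are feasible, and maximum matchings can be found in polynomial time. Let $\mathrm{OPT}$ be the optimal value. By Lemma~\ref{lem:lb},
\[
\TCT(S_2)\le bf(n,\nu)\le r\,\mathrm{OPT}.
\]
Let $x,y$ be given by Lemma~\ref{lem:lb} for an optimal schedule. In $S_1$, the long jobs begin at time $a(n_a-\nu_a)$. Therefore
\begin{align*}
\TCT(S_1)&=af(n_a,\nu_a)+bf(n_b,\nu_b)+a(n_a-\nu_a)n_b\\
&\le af(n_a,x)+bf(n_b,y)+a(n_a-x)n_b\\
&\le\mathrm{OPT}+a(n_a-x)(n_b-y).
\end{align*}
By the inequality of arithmetic and geometric means and~\eqref{eq:lb},
\[
a(n_a-x)(n_b-y)\le\frac1{\sqrt r}\cdot\frac{a(n_a-x)^2+b(n_b-y)^2}2\le\frac{\mathrm{OPT}}{\sqrt r}.
\]
The better schedule thus has ratio at most $\min\{r,\,1+1/\sqrt r\}=1+\psi(r)$.
\end{proof}

Let $\rho(a,b)$ be the infimum of the approximation ratios of deterministic polynomial-time algorithms for $\Pi(a,b)$. The four theorems combine as follows.

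\begin{corollary}\label{cor:main}
Assume that $\mathrm P\ne\mathrm{NP}$. There is an absolute constant $\kappa>0$ such that, for all positive integers $a<b$,
\[
1+\kappa\psi(r)\le\rho(a,b)\le1+\psi(r).
\]
Moreover,
\[
\rho(a,b)=1+\frac{1-o(1)}{\sqrt r}\quad(r\to\infty),\qquad
\frac12-o(1)\le\frac{\rho(a,b)-1}{r-1}\le1\quad(r\to1).
\]
For bipartite agreement graphs, the same bounds hold on any number $m\ge2$ of identical machines.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{th:alg}, and the asymptotic lower bounds are Theorems~\ref{th:large} and~\ref{th:small}. Let $r_0$ be given by Theorem~\ref{th:large} for $\varepsilon=1/2$. For $r\ge r_0$, we have $\rho(a,b)\ge1+\psi(r)/2$. For $r<r_0$, Theorem~\ref{th:cubic} gives $\rho(a,b)\ge1+\kappa_0\psi(r)/r_0^3$. Take $\kappa=\min\{1/2,\kappa_0/r_0^3\}$.

All three reductions produce bipartite agreement graphs. With such a graph, at most two jobs run at any time, so every feasible schedule can be carried out on two machines.
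\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied total completion time on two identical machines with conflicts and two fixed positive processing times $a<b$. Unless $\mathrm P=\mathrm{NP}$, the smallest relative error that can be guaranteed in polynomial time has order $\min\{b/a-1,\sqrt{a/b}\}$. Three maximum matching computations attain this order, with the optimal leading constant as $b/a\to\infty$. Under the same assumption, no pair $a<b$ admits a polynomial-time approximation scheme, even for bipartite agreement graphs of maximum degree three.

We have not determined $\rho(a,b)$ exactly for any fixed pair. As $b/a\to1$, the coefficient of $b/a-1$ is known only to lie between $1/2$ and $1$. It would also be of interest to find the best ratio on two machines when the processing times are unrestricted. An extension of Lemma~\ref{lem:lb} to several job lengths is a natural first step.

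\end{document}
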